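# Pivot-and-Station Multi-Agent Path Finding: Nearly Tight Bounds on Approximating the Flowtime

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pivot-and-Station Multi-Agent Path Finding (PS-MAPF), some agents have to visit a pivot, and all agents have to park on interchangeable stations. Minimizing the sum of the parking times, the *station-flowtime*, is known to be NP-hard. We show that its approximation threshold is essentially linear. Let $n$ be the number of vertices, $k\le n$ the number of agents, and $\varepsilon>0$ any constant. Approximation within $n^{1-\varepsilon}$ is NP-hard, even for well-formed instances on 2-edge-connected grid maps of maximum degree three. Under the Exponential Time Hypothesis, even a ratio of $n/\log^c n$ is impossible in polynomial time, for some constant $c$. Conversely, a polynomial-time algorithm achieves ratio $79k$ on every solvable instance. With only one tasked agent and one pivot, approximation remains NP-hard within $k^{1-\varepsilon}$ and $n^{1/2-\varepsilon}$ on grid maps, and within $n^{1/3-\varepsilon}$ on obstacle-free rectangular grids. In that case the station-makespan can be approximated within a constant factor.

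## 1 Introduction and Related Work

In an automated warehouse or a robotic garage, much of the fleet is parked while some units travel to a workstation. Di Nezza et al. (2026) model this as PS-MAPF, a variant of Multi-Agent Path Finding (MAPF; Stern et al. 2019). Each *tasked* agent has to visit some *pivot*, and every agent has to finish on some *station*. They characterize the solvable instances and prove that minimizing the latest parking time, or the sum of the parking times, is NP-hard.

Each of their three algorithms gives something up. The optimal solver may take exponential time, the prioritized planner may fail, and the complete baseline has no quality guarantee. We ask whether one algorithm can be fast, complete and close to optimal. For the flowtime the answer is no, unless P = NP. In the worst case, one can do little better than serve the tasked agents one at a time.

The reason lies in when parked agents are moved. A long line of them can shift by one vertex in a single step. Each pays 1 if this happens at the start, and $L$ if it happens at time $L$. A good solution must therefore commit to its large shifts before the tasked agents come near the pivots, and this commitment can encode a Boolean formula.

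With assigned goals, makespan and flowtime are NP-hard to minimize (Yu and LaValle 2013b), even on trees (Geft 2026). Ma et al. (2016) rule out makespan ratios below $4/3$, and Tan and Grastien (2025) give further inapproximability results for assigned goals. With interchangeable goals and no pivots, the makespan can be minimized by network flow (Yu and LaValle 2013a), whereas the flowtime is NP-hard when agents stay at their goals (Ma 2026). We know of no published approximation guarantee for PS-MAPF, and of no published result excluding a constant ratio.

We prove three results.

1. *Nearly linear hardness* (Theorem 1). It holds for well-formed instances on 2-edge-connected grid maps, so the instances meet both of the simple sufficient conditions for solvability given by Di Nezza et al.
2. *Polynomial hardness with one tasked agent and one pivot* (Theorem 2). It holds on grid maps and, with a smaller exponent, on grids without obstacles.
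3. *A nearly matching algorithm* (Theorem 3). On every solvable instance, it approximates the flowtime within $O(k)$, and the makespan within a factor linear in the number of tasked agents.

## 2 Problem Statement

We use the model of Di Nezza et al. (2026).

**Definition 1.** An *instance* $\mathcal I=(\mathcal G,\mathcal P,\mathcal S,\mathcal A^t,\mathcal A^u,\mathbf o)$ consists of a connected simple undirected graph $\mathcal G$ with $n$ vertices, vertex sets $\mathcal P$ (pivots) and $\mathcal S$ (stations), tasked agents $\mathcal A^t$, untasked agents $\mathcal A^u$, and distinct origins $\mathbf o(i)$. The total number of agents is $k\le|\mathcal S|$.

In each step of a *feasible motion*, every agent waits or moves to a neighbor. Two agents may not share a vertex or traverse an edge in opposite directions. Thus a line of agents may advance together, and the agents on a cycle may rotate. The reversal of a feasible motion is feasible. An unoccupied vertex is a *hole*.

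**Definition 2.** A *solution* is a feasible motion that starts at $\mathbf o$, takes every tasked agent through a pivot, and ends with all agents on stations. The *time-at-station* $t_{\mathcal S}(i)$ is the time at which agent $i$ completes its last move, or $0$ if it never moves. The *station-flowtime* is $\sum_i t_{\mathcal S}(i)$, and the *station-makespan* is $\max_i t_{\mathcal S}(i)$. Their minima are denoted by $\Sigma^*(\mathcal I)$ and $M^*(\mathcal I)$, and are infinite if there is no solution.

Agent $i$ makes at most $t_{\mathcal S}(i)$ moves. If it is tasked, it visits a pivot no later than time $t_{\mathcal S}(i)$.

An instance is *well-formed* if every tasked agent has a path to a pivot that avoids the origins of all other agents. A *grid map* is a finite connected induced subgraph of the square grid $\mathbb Z^2$. A *$\rho$-approximation* is a polynomial-time algorithm that, on every solvable instance, returns a solution of cost at most $\rho$ times the minimum.

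## 3 Complexity Analysis

### 3.1 Well-Formed Instances

We reduce from Planar Monotone 3SAT, which is NP-complete (de Berg and Khosravi 2012). Each clause has at most three literals, all positive or all negative, and the formula comes with a crossing-free drawing. The variables are disjoint intervals of the horizontal axis. Positive clauses are horizontal segments above the axis, and negative clauses are horizontal segments below it. Vertical *legs* join each clause to its variables.

**The graph.** Duplicate legs until every clause has three, and trim each clause segment at its outer legs. Add an unused variable at each end of the axis. Let the resulting formula $\varphi$ have $m$ clauses and $r$ variables, and put $N=m+r$.

Replace the axis by a ladder. It has one vertical *rung* in the interval of each variable, and two *rails* $y=\pm1$ running from the first rung to the last. Each leg now ends on the rail on its own side. After redrawing, we may assume that all coordinates are integers of size $O(N)$, that vertical segments have distinct $x$-coordinates, and that consecutive variable intervals are at least two units apart.

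Fix an even integer $L\ge 6N^2$ and scale the drawing by $6L$. Let $\mathcal G$ be the grid map formed by the lattice points on it. It has maximum degree three. Every edge lies on a cycle, so $\mathcal G$ is 2-edge-connected. Also,

$$L\le n=O(N^2L). \tag{1}$$

**Lanes and blocks.** Each unit segment of the drawing has become a path with $6L$ edges. Select one unit segment in every rung, one in every leg, and two on each rail between every two consecutive variable intervals. The central $2L+1$ vertices of a selected segment form a *lane*.

Deleting the lanes leaves trees, called *blocks*. There is one block per clause. There is one per literal, with $x$ on the upper rail and $\bar x$ on the lower rail. The remaining blocks, each lying between two rail lanes, are *spacers*.

Each lane has two *mouths*, where it meets a block. For a given mouth, we number the vertices from the center of the lane toward that block:

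```
position:    -L   ...   -1    0   |   1    2   ...   L
           center       lane      |        block
```

All these vertices have degree two.

**Stations, agents and pivots.** The stations are the block vertices and the lane centers. A tasked agent starts at each lane center. An untasked agent starts on every block vertex, except for positions $1,\dots,m$ at both mouths of each rung lane. Each clause also has one *extra* untasked agent, which starts at position $0$ of one of the mouths of its block.

Counting an extra agent with its clause, block $B$ thus has $|B|-c_B$ agents, where

$$c_B=\begin{cases} m&\text{for a literal,}\\ -1&\text{for a clause,}\\ 0&\text{for a spacer.}\end{cases}$$

The pivots are placed as follows.

| Lane | Pivots |
|---|---|
| in a rung | position $m$ at both mouths |
| in a leg | position $0$ at the mouth of the literal |
| in a rail | position $0$ at the mouth of the spacer |

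Call this instance $\mathcal I$. Every tasked agent has a clear path to a pivot, so $\mathcal I$ is well-formed.

Informally, each clause has to pass its surplus agent to one of its literals. A literal that accepts an agent blocks its own pivot on the rung, and each rung needs one unblocked pivot. This logic resembles the hardness proof for graph balancing (Ebenlendr, Krčál, and Sgall 2014). The long lanes and blocks make the choice too expensive to revise.

**Proposition 1.** *If $\varphi$ is satisfiable, then $\Sigma^*(\mathcal I)\le 3mn$.*

*Proof.* Fix a satisfying assignment. For each clause, choose one leg leading to a true literal.

The first phase lasts $m$ steps, and all blocks act in parallel.

- Suppose that the extra agent of a clause is not at the chosen leg. All agents on the path from it, through the block, to position $1$ of the chosen mouth advance one step. The block is again full, and its surplus agent is at position $0$ of the chosen mouth.
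- A literal block spends one step on each chosen leg that leads to it. The line of agents running from position $1$ of that leg toward the rung advances one step. This vacates position $1$ of the leg and fills one of the $m$ holes at the rung.

The blocks of false literals do not move.

The second phase lasts $2L$ steps. In a chosen leg, the tasked agent walks through its pivot to the vacated position $1$, while the surplus agent walks to the lane center. In a rung, the tasked agent walks to the pivot of the false literal, which is a station, and stays there. In every other lane, the tasked agent walks to its pivot and back.

This is a solution. At most two agents per lane move in the second phase, and there are at most $n/(2L)$ lanes. The flowtime is therefore at most $mk+2n\le3mn$. ∎

For the converse, we extract a system of integers from any cheap solution.

**Lemma 1.** *If $\Sigma^*(\mathcal I)<L^2/4$, then there are integers $b(\mu)$, one per mouth, such that:*

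1. *the values at the mouths of each block $B$ sum to at most $c_B$;*
2. *the two values of each lane have nonnegative sum;*
3. *each lane has a mouth $\mu$ that was given a pivot at a position at most $b(\mu)$.*

*Proof.* Take a solution of flowtime less than $L^2/4$, and put $t_0=L/2$. Fewer than $L/2$ agents have $t_{\mathcal S}>t_0$. At most $2rm$ stations are empty at the end, and $L-m-2rm\ge L/2$. Hence, at every mouth $\mu$, some position $p(\mu)\in\{m+1,\dots,L\}$ is held by a single agent from time $t_0$ onward. Call this agent the *plug* of $\mu$.

Up to time $t_0$, every tasked agent stays within distance $L/2$ of its lane center. It has therefore not visited a pivot, and no agent has passed it. Let $g(\mu)$ be the number of agents that lie strictly between the tasked agent of the lane and the plug of $\mu$ at time $t_0$. All of them belong to the block at $\mu$. Define

$$b(\mu)=p(\mu)-1-g(\mu).$$

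For (1), consider the $|B|-c_B$ agents of block $B$ at time $t_0$. Those not counted by some $g(\mu)$ lie in the part of $B$ from the plugs inward. Summing over the mouths of $B$, we obtain

$$|B|-c_B-\sum_\mu g(\mu)\le |B|-\sum_\mu\bigl(p(\mu)-1\bigr),$$

which is (1).

Now take a lane with mouths $\mu,\mu'$. From time $t_0$ onward, the path strictly between its plugs contains the same $g(\mu)+g(\mu')+1$ agents, in the same order. They must finish on its $(p(\mu)-1)+(p(\mu')-1)+1$ stations. This gives (2).

The tasked agent must also visit a pivot on this path, say the one placed at position $a$ of $\mu$. At that moment, $g(\mu)$ agents fit strictly between positions $a$ and $p(\mu)$. Thus $g(\mu)\le p(\mu)-1-a$, which gives (3). ∎

**Proposition 2.** *If $\Sigma^*(\mathcal I)<L^2/4$, then $\varphi$ is satisfiable.*

*Proof.* Take the integers of Lemma 1. Both values of a spacer are nonnegative by (3), so both are zero by (1). By (2), literal blocks have nonnegative values at their rail mouths. By (3), they also have nonnegative values at their leg mouths.

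Call a literal *loaded* if its value at the rung is less than $m$. By (3), a literal and its complement are not both loaded.

By (1), every clause has a mouth of value at most $-1$. By (2), the literal at the other end of that leg has value at least $1$ there. Applying (1) to this literal shows that it is loaded. Making all loaded literals true therefore satisfies $\varphi$. ∎

The Exponential Time Hypothesis (ETH; Impagliazzo and Paturi 2001) implies that 3SAT on $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

**Theorem 1.** *Consider well-formed instances on 2-edge-connected grid maps of maximum degree three. For every $\varepsilon\in(0,1)$, approximating the station-flowtime within $n^{1-\varepsilon}$ is NP-hard. Under ETH, there is a constant $c$ for which no $(n/\log^c n)$-approximation exists.*

*Proof.* By Propositions 1 and 2, an approximation decides $\varphi$ whenever its ratio is below $L^2/(12mn)$. By the size bound (1), this quantity is at least $n/(CN^5)$ for an absolute constant $C$.

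For the first statement, take $L=6N^{\lceil6/\varepsilon\rceil}$. The construction has polynomial size, and $CN^5<n^\varepsilon$ for large $N$.

For the second, transform a 3SAT formula on $\nu$ variables into a planar monotone one with $N\le\nu^a$, where $a$ is a constant. Take $L=2^{\lceil\sqrt\nu\rceil}$. For large $\nu$, we have $L\ge6N^2$ and $CN^5<(\log_2n)^{10a+1}$. An approximation with $c=10a+1$ would decide the formula in time $n^{O(1)}=2^{O(\sqrt\nu)}$. ∎

### 3.2 One Tasked Agent and One Pivot

The second reduction makes one agent choose a route through pairs of gates, where only one gate of each pair can be cleared cheaply. Its logic is that of paths avoiding forbidden pairs (Gabow, Maheshwari, and Osterweil 1976).

Let $\varphi$ be a 3SAT formula with an odd number $m\ge3$ of clauses, each having exactly three literals. Number the literal occurrences $0,\dots,3m-1$, clause by clause. Number the pairs of complementary occurrences $1,\dots,q$. For an integer $W\ge q+1$, put

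$$D=8(q+1)W,\qquad L=W^2,\qquad X=2L(q+1).$$

The graph is the full grid $[-2L,X]\times[0,(3m-1)D]$. The following vertices form its *aisles*.

- Occurrence $i$ has the *row* $y=iD$, $0\le x\le X$. Row $0$ is prolonged to $x=-2L$.
- Consecutive rows of the same clause are joined by vertical *connectors* at $x=0$ and at $x=X$.
- The last row of the $j$th clause is joined to the next row by a single connector. It lies at $x=X$ for odd $j$, and at $x=0$ for even $j$.

Pair $z$ has a *zone*, consisting of the columns $2Lz,\dots,2Lz+W-1$. The zone meets each of the two rows of the pair in a *gate* of $W$ vertices. The vertices of column $2Lz$ strictly between these two rows form a *shaft*.

The only tasked agent starts in the bottom left corner, and the only pivot is the top right corner. The stations are the vertices outside the aisles, the gate vertices, and the pivot. An untasked agent starts on every station, except for the pivot and the lowest $W$ vertices of each shaft.

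Call this instance $\mathcal J$. Let $\mathcal J'$ be its restriction to the grid map formed by the aisles and shafts. A solution of $\mathcal J'$ extends to $\mathcal J$ by leaving all other agents at rest, so $\Sigma^*(\mathcal J)\le\Sigma^*(\mathcal J')$.

**Proposition 3.** *If $\varphi$ is satisfiable, then $\Sigma^*(\mathcal J')\le m^{O(1)}W^2$.*

*Proof.* Fix a satisfying assignment, and choose the row of one true literal in each clause. At most one gate of each pair lies on a chosen row.

Such a gate and its shaft form a path with at most $4mD$ vertices. The path carries exactly as many agents as the shaft has stations. Assign the agents to these stations in order, and let all of them walk there simultaneously. This causes no conflict and takes at most $4mD$ steps. Its total cost is at most $q(4mD)^2$.

The chosen rows are now empty. The tasked agent walks along them and the connectors to the pivot, in at most $2L+m(X+3D)$ further steps. ∎

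Now suppose that $\mathcal J$ has a solution of flowtime less than $WL/2$. Let $\omega$ be the walk of the tasked agent from time $L$ until it reaches the pivot, and let $R$ be the set of stations on $\omega$.

**Lemma 2.** *We have $|R|<D/8$, and every zone contains fewer than $2W$ vertices of $R$.*

*Proof.* An agent that finishes in $R$ has $t_{\mathcal S}\ge L$. Hence fewer than $W/2$ vertices of $R$ are occupied at the end. Exactly $qW$ stations are empty at the end, so $|R|<(q+1)W=D/8$.

Suppose that a zone contains $2W$ vertices of $R$. More than $3W/2$ of its stations then finish empty. Widen the zone by $t$ columns on each side, for $t=0,\dots,L-1$. In each of these $L$ regions, all agents start on stations and exactly $W$ stations start empty. More than $W/2$ moves must therefore leave each region. The regions have disjoint sets of boundary edges, so the solution makes more than $WL/2$ moves. This exceeds its flowtime, a contradiction. ∎

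**Proposition 4.** *If $\Sigma^*(\mathcal J)<W^3/2$, then $\varphi$ is satisfiable.*

*Proof.* Every vertex of $\omega$ outside the aisles belongs to $R$, and $\omega$ ends in an aisle. By Lemma 2, $\omega$ stays within distance $D/8$ of the aisles. It can therefore meet a *midline* $y=(i+\frac12)D$ only within distance $D/8$ of a connector crossing that line.

The walk starts at $x\le-L$ near row $0$ and ends in the top right corner. The connectors between clauses alternate sides. Hence, for each clause, some portion of $\omega$ crosses the whole range $D/8<x<X-D/8$ while staying in that range and in the horizontal strip of the clause. This portion meets no midline, so it stays within distance $D/8$ of a single row. Choose that row.

All zones lie in this range. In each column of a gate, every vertex within distance $D/8$ of its row is a station. Each gate on a chosen row thus contributes $W$ vertices to $R$, and the two gates of a pair contribute different vertices. By Lemma 2, no two chosen rows are complementary. Making their literals true satisfies $\varphi$. ∎

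**Theorem 2.** *For every $\varepsilon\in(0,1/3)$, with one tasked agent and one pivot, approximating the station-flowtime is NP-hard*

1. *within $k^{1-\varepsilon}$, and within $n^{1/2-\varepsilon}$, on grid maps;*
2. *within $n^{1/3-\varepsilon}$ on obstacle-free rectangular grids.*

*Proof.* Propositions 3 and 4 give a gap of $W/m^{O(1)}$ for both instances. The instance $\mathcal J'$ has at most $m^{O(1)}W$ agents and $m^{O(1)}W^2$ vertices. The instance $\mathcal J$ has at most $m^{O(1)}W^3$ vertices. Take $W=m^a$ for a sufficiently large integer $a$ depending only on $\varepsilon$. ∎

## 4 Algorithms

Like the baseline of Di Nezza et al. (2026), our algorithm serves one tasked agent at a time and rewinds the motion after each visit. The additional ingredient is that every visit takes at most a constant times the minimum possible time.

The hole count in Lemma 4 is a form of their effective-distance condition; see also Agarwal (2027) and, for one robot among movable obstacles, Papadimitriou et al. (1994). Stepping aside at a junction is a classical maneuver (Kornhauser, Miller, and Spirakis 1984; Luna and Bekris 2011). We give full proofs because we need the time bounds.

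### 4.1 Routing One Agent

Fix a tasked agent, called the *runner*, and let $h=n-k$ be the number of holes. A *loop vertex* is a vertex on a cycle. A *fork* is any other vertex $v$ of degree at least three. Its *branches* are the components of $\mathcal G-v$, one per neighbor. A configuration is *flexible* if the runner is at a loop vertex, or at a fork with holes in at least two branches.

Given a path from an agent to a hole, the agent can *push* along it: all agents before the first hole of the path advance one step. When an agent crosses a bridge, no other agent crosses that bridge in the same step. The side it enters thus loses exactly one hole, and the side it leaves gains one.

A *corridor* is a path $v_0,\dots,v_s$ of $s\ge1$ bridges whose inner vertices have degree two. When the runner is at $v_i$ with $i<s$, the holes *ahead* are those beyond the bridge $v_iv_{i+1}$. For $i=s$, they are those beyond the last bridge. The bridge count above gives the following invariant.

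> **(∗)** While the runner stays on a corridor, its index $i$ plus the number of holes ahead is constant.

**Lemma 3.** *Suppose that the runner can reach a pivot in $T$ steps. Then at most $T$ pushes straight along a corridor, possibly none, bring it to a pivot or to a flexible configuration.*

*Proof.* Let $t\le T$ be the first time at which the given motion is flexible or has the runner on a pivot. Assume $t>0$, and let $w$ be the position of the runner at time $t$.

Before time $t$, the runner visits no loop vertex. At a fork, only one branch contains holes, and the runner can leave only into that branch. If it arrived from elsewhere, this is the branch it came from. Hence the vertices it visits up to time $t$ form a corridor. Orient the corridor toward $w$.

By (∗), the number of holes ahead depends only on the position of the runner. It is nonnegative at $w$, and so positive at every earlier vertex. Straight pushes therefore reach $w$ in at most $t$ steps.

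If $w$ is a pivot or a loop vertex, we are done. Otherwise $w$ is a fork at the end of the corridor, and flexibility there means that some hole is ahead. By (∗), this also holds after the straight pushes. ∎

Now start from a flexible configuration with the runner at $w$. Let $Q$ be a shortest path from $w$ to a pivot $p$. It splits into edges lying on cycles and maximal subpaths that are corridors. Each such corridor $v_0,\dots,v_s$ starts at a loop vertex or a fork, and ends at a loop vertex, a fork, or $p$. Put $\alpha=1$ if $v_0$ is a fork, and $\beta=1$ if $v_s$ is a fork other than $p$. Otherwise these values are $0$.

**Lemma 4.** *If the runner can reach $p$, then $h\ge s+\alpha+\beta$ for each of these corridors.*

*Proof.* Consider a motion reaching $p$. If $\beta=0$, let $t_1$ be the first time the runner is at $v_s$. If $\beta=1$, let $t_1$ be the time just before it first moves beyond $v_s$. At time $t_1$, at least $\beta$ holes are ahead.

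Let $t_0$ be minimal such that the runner stays on the corridor throughout $[t_0,t_1]$. At time $t_0$ it is at $v_0$, and by (∗) at least $s+\beta$ holes are ahead.

If $\alpha=1$, another branch of $v_0$ also contains a hole. Indeed, either $t_0=0$ and the configuration is flexible, or the runner has just left such a branch. ∎

**Lemma 5.** *If these inequalities hold, a motion bringing the runner to $p$ in at most $19\,d(w,p)$ steps can be computed in polynomial time.*

*Proof.* We follow $Q$, keeping the configuration flexible between its pieces. An edge on a cycle is crossed in one step by rotating that cycle.

Consider a corridor, with the runner at $v_0$. Let $\pi$ consist of the next $s+\beta$ vertices of $Q$. As long as fewer than $s+\beta$ holes are ahead, we perform a *round*. A round removes the agent on $v_1$, if there is one, from the side ahead. It moves all other agents on $\pi$ one step toward $v_0$, and leaves the runner at $v_0$ in a flexible configuration. After $j$ rounds the last $j$ vertices of $\pi$ are empty, so at most $s+\beta$ rounds are needed.

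*A round at a loop vertex.* Let $C$ be a cycle through $v_0$. Since $h\ge s+\beta$, some hole $x$ is not ahead. Rotate $C$ by one step, taking the runner to a neighbor $u$. If $x\notin C$, choose the direction so that $u$ is not the endpoint of a fixed shortest path from $x$ to $C$. If $x\in C$, either direction leaves a hole on $C$.

In both cases, a path avoiding $u$ now joins $v_0$ to a hole that is not ahead. Vacate $v_0$ by a push along it, if necessary. Move all agents on $\pi$ one step toward $v_0$, and rotate $C$ back. This takes at most four steps.

*A round at a fork.* Suppose that $B_1,B_2,B_3$ are distinct branches, that $B_1$ and $B_2$ contain holes, and that the neighbor of $v_0$ in $B_3$ is occupied. Its occupant can be *transferred* to $B_2$ in four steps:

1. The runner pushes into $B_1$.
2. The occupant moves to $v_0$.
3. The occupant pushes into $B_2$.
4. The first step is reversed, which restores $B_1$.

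Since $h\ge s+\beta+1$, at least two holes are not ahead. Suppose that all such holes lie in one branch $B$. By flexibility, the branch ahead contains a hole, and a third branch is full. Transfer an agent from this third branch to $B$, using the branch ahead as $B_1$.

In either case, two branches other than the one ahead now contain holes. If $v_1$ is occupied, use them to transfer its occupant. Then move the remaining agents on $\pi$ one step toward $v_0$. The configuration is still flexible, and the round takes at most nine steps.

After the last round, the runner pushes $s$ times and reaches $v_s$. It has a hole behind it and at least $\beta$ holes ahead. It is therefore at $p$ or in a flexible configuration. The corridor has taken at most $9(s+1)+s\le19s$ steps. ∎

**Proposition 5.** *Let $T_i<\infty$ be the minimum time in which agent $i$ can reach a pivot from $\mathbf o$, with all other agents free to move. A motion bringing $i$ to a pivot in at most $39T_i$ steps can be computed in polynomial time.*

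*Proof.* Try the polynomially many straight push sequences of Lemma 3, including the empty one. For each that ends in a flexible configuration, apply Lemma 5 to every pivot whose inequalities hold. Return the shortest motion found that reaches a pivot.

Let $p$ be a pivot reachable in $T_i$ steps. By Lemma 3, one sequence of at most $T_i$ pushes reaches a pivot, or reaches a flexible configuration at some vertex $w$. In the latter case, $d(w,p)\le2T_i$. Since motions are reversible, $p$ is still reachable, so Lemma 4 supplies the inequalities. The total time is at most $T_i+38T_i$. ∎

### 4.2 Routing the Fleet

**Algorithm 1.**

1. For each tasked agent in turn, execute the motion of Proposition 5 and then its reversal.
2. Move all agents to stations with minimum makespan, ignoring the pivots.

Step 2 is anonymous MAPF. On a connected graph it is always solvable in $O(n)$ steps, and its minimum makespan can be found in polynomial time by maximum flow in a time-expanded graph (Yu and LaValle 2013a). Surplus stations are handled by connecting every station to the sink.

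**Theorem 3.** *On every solvable instance, Algorithm 1 returns a solution in polynomial time. Its station-flowtime is at most $79k\,\Sigma^*(\mathcal I)$, and its station-makespan is at most $(78|\mathcal A^t|+1)\,M^*(\mathcal I)$.*

*Proof.* Each iteration of Step 1 starts and ends at $\mathbf o$, so the motions concatenate to a solution. Let $M_0$ be the duration of Step 2. The total duration is at most

$$78\sum_{i\in\mathcal A^t}T_i+M_0.$$

Every solution satisfies $t_{\mathcal S}(i)\ge T_i$ for all tasked $i$, and has makespan at least $M_0$. Hence $T_i\le M^*$ and $M_0\le M^*$, which proves the makespan bound.

Likewise, $\sum_iT_i\le\Sigma^*$ and $M_0\le\Sigma^*$. Each of the $k$ agents therefore finishes by time $79\Sigma^*$. ∎

Since $k\le n$, the flowtime guarantee is optimal up to a factor $n^\varepsilon$ unless P = NP, and up to a polylogarithmic factor in $n$ under ETH. Its exponent in $k$ is already optimal for one tasked agent and one pivot, unless P = NP. On those instances, the same algorithm approximates the makespan within $79$.

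## 5 Conclusion and Future Work

Unless P = NP, the best ratio achievable in polynomial time for station-flowtime is essentially linear in the size of the graph. Neither well-formedness nor 2-edge-connectivity lowers the exponent. The two objectives of PS-MAPF also separate sharply: with one tasked agent, the makespan has a constant-factor approximation, while the flowtime is hard to approximate within a polynomial factor.

We have not determined the best makespan ratio for many tasked agents on arbitrary graphs. For flowtime with a single pivot, our bounds place the best exponent of $n$ between $1/2$ and $1$, and between $1/3$ and $1$ on obstacle-free grids. Both reductions rely on the fact that a parked agent, once moved, pays for all the time that has elapsed. Objectives that charge parked agents only for their moves may admit much better guarantees.
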